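\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\pdfoutput=1
\hideLIPIcs
\nolinenumbers

\usepackage{booktabs}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lev}{lev}
\newtheorem{hypo}[theorem]{Hypothesis}

\title{Tight Conditional Lower Bounds on Initial-and-Final-State Opacity of Deterministic Automata and on Semigroup Membership}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Conditional Lower Bounds on Opacity and Semigroup Membership}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Problems, reductions and completeness}
\keywords{Opacity, transformation semigroups, permutation groups, fine-grained complexity}

\begin{document}

\maketitle

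\begin{abstract}
  Initial-and-final-state opacity requires that an observer can never be sure that the first and the current state of a system form a secret pair. Even for a fully observed deterministic automaton with $n$ states, the known verification algorithms take time $n^{n+o(n)}$, and it has been asked whether single-exponential time suffices. We show that time $n^{(1-\eps)n}$ does not suffice for any $\eps>0$, unless, for some $\mu>0$, satisfiability of CNF formulas with $N$ variables and $N^{1+\mu}$ clauses of unbounded width can be decided exponentially faster than in time $2^N$. This holds already for partially ordered automata over polynomial-size alphabets. For acyclic automata over larger alphabets, we exclude time $n^{o(n)}$ unless $\FPT=\Wone$, and monotone circuits of size $n^{(1-\eps)n}$ unconditionally. Under the same hypothesis on CNF formulas, exhaustive search also has the optimal exponent for two classical problems: membership in a transformation semigroup, and finding a shortest product of generators in a permutation group.
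\end{abstract}

\section{Introduction}
  A system that runs in the presence of an observer may give away information that it was meant to protect. \emph{Opacity}~\cite{BryansKMR08} formalizes the absence of such leaks: whatever a passive intruder sees, the observation must have an explanation that does not involve the secret. The variants of opacity differ in what the secret is; Jacob et al.~\cite{JacobLF16} survey them. We study \emph{initial-and-final-state opacity} (IFO) of Wu and Lafortune~\cite{WuLafortune2013}, where the secret is a set of pairs consisting of the state in which a run started and the state in which it ends. It contains both current-state and initial-state opacity as special cases.

  Balun, Masopust, and Osi\v{c}ka~\cite{BalunMO23} asked whether the algorithms verifying opacity can be substantially accelerated. For six notions of opacity of $n$-state nondeterministic automata, they excluded time $O^*(2^{n/(2+\eps)})$ under the Strong Exponential Time Hypothesis (SETH)~\cite{ImpagliazzoP01}. Five of the notions can be verified in time $O^*(2^n)$. The exception is IFO, for which their upper bound is super-exponential, and they left the gap as an open problem. Masopust and Osi\v{c}ka~\cite{MasopustO24} then showed that the two standard algorithms remain super-exponential on very simple systems. Their worst-case time is $(n+1)^n$ for fully observed deterministic automata, and $(n+1)!$ if the automata are moreover partially ordered, up to polynomial factors. These are bounds on particular algorithms, and whether some other algorithm runs in single-exponential time was again left open.

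  The deterministic case is closely related to a much older question. The symbols of a deterministic automaton are maps on its states, and IFO fails if some composition of these maps has a prescribed form. To decide whether a given map is a composition of given maps is the \emph{membership problem for transformation semigroups}. Kozen~\cite{Kozen77} proved it \textsc{PSpace}-complete, and Beaudry et al.~\cite{BeaudryMT92} classified its aperiodic cases. For permutation groups, membership is decidable in polynomial time~\cite{FurstHL80}, although the group may have $n!$ elements. Hence the size of the search space is not by itself evidence of hardness. Moreover, every element of a semigroup of maps on $n$ points is a product of only $2^{n+o(n)}$ generators~\cite{Panteleev15}, so these maps cannot simulate a machine with $n\log n$ bits of memory step by step. We know of no earlier super-exponential lower bound for the membership problem or for IFO.

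  The choice of a hypothesis needs some care. Sub-exponential algorithms for $k$-SAT were announced in 2026, refuting both the Exponential Time Hypothesis and SETH; see~\cite{MIT26} for an account. They concern clauses of fixed width, and the hypothesis of Cygan et al.~\cite{CyganEtAl16} that unrestricted CNF formulas with $N$ variables need time $2^{N-o(N)}$ is reported there as open. We use the stronger form of it in which the formulas have $N^{1+\mu}$ clauses, for an arbitrarily small $\mu>0$. We call this form the \emph{Wide-Clause Hypothesis} (WCH).

  We show that, unless WCH fails, IFO of deterministic automata cannot be decided in time $O^*(n^{(1-\eps)n})$ for any $\eps>0$ (Theorem~\ref{thm:main}). Thus the existing algorithms have the optimal exponent, including its leading constant. The result holds for fully observed, partially ordered automata over alphabets of polynomial size. It would also survive a refutation of WCH specific to CNF, since the reduction handles all formulas and oblivious branching programs of length $N^{1+\mu}$. If larger alphabets are allowed, the same construction applies to acyclic automata and to clique problems (Theorem~\ref{thm:clique}). It then excludes time $O^*(n^{o(n)})$ unless $\FPT=\Wone$, and gives an unconditional bound for monotone circuits (Corollaries~\ref{cor:w1} and~\ref{cor:monotone}). Table~\ref{table01} gives an overview.

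  The difficulty is that a map on $n$ points holds about $n\log n$ bits, but composition offers no direct way to read them. Think of a token on every state. A symbol moves whichever token occupies a state, and the identities of the tokens are inspected only once, at the end. We show that this single inspection can force polynomially many copies of a string of almost $n\log n$ bits to be equal (Lemma~\ref{lem:copy}). Each token travels around a circle, the string is the list of their speeds, and one global sum of squares forces every token to keep its speed. The convexity argument is that of Behrend~\cite{Behrend46}, and the routes of the tokens are the cycles in the graphs of Ruzsa and Szemer\'edi~\cite{RuzsaS78} and Alon~\cite{Alon02}. Behrend's sets were used to enforce consistency in reductions to $k$-SUM and Subset Sum by Abboud et al.~\cite{AbboudLW14,AbboudBHS22}. Those reductions take place in abelian groups, which have at most $3^{n/3}$ elements when they act faithfully on $n$ points~\cite{BercovM65}. The new ingredient here is that many indistinguishable tokens share one circle and fill it almost completely.

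  As by-products, we obtain the same lower bounds on time for the membership problem (Corollary~\ref{cor:member}) and for the problem of finding a shortest product of generators in a permutation group (Corollary~\ref{cor:group}). The latter was shown \textsc{NP}-hard by Even and Goldreich~\cite{EvenG81}, and \textsc{PSpace}-complete for a length bound in binary by Jerrum~\cite{Jerrum85}. In particular, under WCH, no meet-in-the-middle method solves it in worst-case time close to $\sqrt{n!}$.

  \begin{table}\centering
    \begin{tabular}{@{}lccc@{}}
      \toprule
      & \multicolumn{2}{c}{Excluded time} & Upper bound\\
      \cmidrule(lr){2-3}
      & under WCH & if $\FPT\ne\Wone$ & \\
      \midrule
      IFO, deterministic & $n^{(1-\eps)n}$ & $n^{o(n)}$ & $(n+1)^n$\\
      \quad and partially ordered & $n^{(1-\eps)n}$ & $n^{o(n)}$ & $(n+1)!$\\
      \quad and acyclic & $n^{(1-\eps)n}$\rlap{$\;^\dagger$} & $n^{o(n)}$ & $(n+1)!$\\
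      Semigroup membership & $n^{(1-\eps)n}$ & $n^{o(n)}$ & $n^n$\\
      Shortest product of permutations & $n^{(1-\eps)n}$ & $n^{o(n)}$ & $n!$\\
      \bottomrule
    \end{tabular}
    \medskip
    \caption{Bounds for $n$ states or points, up to factors polynomial in the input size; all symbols are observable and $\eps>0$ is arbitrary. Except for $\dagger$, the bounds under WCH need only polynomially many symbols or generators. The upper bounds for IFO are from~\cite{MasopustO24}.}
    \label{table01}
  \end{table}

\section{Preliminaries}
  Logarithms are to base two, $\Z_q$ denotes the integers modulo $q$, and $\oplus$ is the bitwise exclusive or. We identify strings of $d$ bits with the numbers $0,\ldots,2^d-1$. Maps are composed from left to right, and $\dom f$ is the domain of a partial map $f$. The notation $O^*$ hides factors polynomial in the size of the input, which includes the alphabet.

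  An \emph{automaton} $\A=(Q,\Sigma,\delta)$ has a finite set of states $Q$, an alphabet $\Sigma$, and a transition function $\delta\colon Q\times\Sigma\to 2^Q$, extended to strings as usual. It is \emph{deterministic} if $|\delta(p,a)|\le1$ for all $p$ and $a$; then we treat $\delta$ as a partial function, and call $\A$ \emph{complete} if this function is total. As in~\cite{MasopustO24}, determinism does not restrict the number of states in which a run may start. A deterministic automaton is \emph{partially ordered} if its states can be numbered so that $p\le\delta(p,a)$ for all transitions, and \emph{acyclic} if all these inequalities can be made strict.

  A \emph{layered graph of length $L\ge1$} is a directed multigraph whose nodes are divided into layers $0,\ldots,L$. The first and the last layer consist of one node each, the \emph{source} and the \emph{sink}. Every edge goes from some layer $t-1$ to layer $t$, and is called an edge of \emph{step} $t$. By a \emph{path} we always mean a path from the source to the sink.

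  A \emph{branching program} over $N$ Boolean variables is a layered graph with two clauses $C_t^0$ and $C_t^1$ for every step $t$, and with a bit $\beta$ on every edge. An assignment \emph{satisfies} it if there is a path such that, for every $t$, the assignment satisfies $C_t^\beta$, where $\beta$ is the bit on the $t$th edge. A formula in conjunctive normal form (CNF) with $m$ clauses is a branching program of length $m$ with a single path. The choice $C_t^0=\neg x$ and $C_t^1=x$, for a variable $x$ depending on $t$, gives the usual oblivious nondeterministic branching programs. In particular, every Boolean formula with $m$ leaves has a branching program of length $m$ and polynomial size, obtained by always evaluating the larger subformula first.

  \begin{hypo}[Wide-Clause Hypothesis (WCH)]
    There are no $\eps,\mu>0$ such that satisfiability of CNF formulas with $N$ variables and at most $N^{1+\mu}$ clauses, of arbitrary width, can be decided in time $O(2^{(1-\eps)N})$.
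  \end{hypo}

  By the sparsification lemma~\cite{ImpagliazzoPZ01}, SETH asserted this hardness already for linearly many clauses of bounded width. The algorithms described in~\cite{MIT26} save less than a logarithmic factor in the exponent with respect to the length of the formula, and hence they do not beat $2^N$ on formulas of length $N^{1+\mu}$. Near-exhaustive hardness at this density is also considered in~\cite{Phase26}.

  Our second assumption is $\FPT\ne\Wone$. Equivalently~\cite{DowneyF95}, there is no computable function $F$ such that the existence of a $k$-clique in an $M$-vertex graph can be decided in time $F(k)M^{O(1)}$. As is customary in this context, $n^{o(n)}$ means $n^{n/\phi(n)}$ for a computable, nondecreasing, and unbounded function $\phi$.

\section{Opacity Definitions}
  Let $\Gamma\subseteq\Sigma$ be the set of observable symbols, and let $P\colon\Sigma^*\to\Gamma^*$ erase all other symbols.

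  \begin{definition}
    An automaton $\A=(Q,\Sigma,\delta)$ is \emph{initial-and-final-state opaque} (IFO) with respect to $P$ and to disjoint sets $IQ_S,IQ_{NS}\subseteq Q\times Q$ of secret and non-secret pairs if, whenever $(p,q)\in IQ_S$ and $q\in\delta(p,w)$, there are $(p',q')\in IQ_{NS}$ and $w'\in\Sigma^*$ with $q'\in\delta(p',w')$ and $P(w')=P(w)$.

    The \textsc{IFO} problem asks whether this holds for given $\A$, $IQ_S$, $IQ_{NS}$, and $P$.
  \end{definition}

  From now on, all automata are deterministic and $P$ is the identity. A string then \emph{violates} opacity if it connects a secret pair and no non-secret pair. This depends only on the partial map $p\mapsto\delta(p,w)$. There are at most $(n+1)^n$ such maps for an $n$-state automaton, and at most $(n+1)!$ for a partially ordered one. Enumerating them by a breadth-first search gives the upper bounds in Table~\ref{table01}. The same search solves the following two problems.

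  \begin{definition}
    The \textsc{Membership} problem asks, given total maps $a_1,\ldots,a_m$ and $f$ of an $n$-element set to itself, whether $f$ is a product of the maps $a_i$, with repetitions allowed.

    The \textsc{Shortest Product} problem asks, given permutations $a_1,\ldots,a_m$ and $f$ of an $n$-element set and a number $L$ in unary, whether $f$ is a product of at most $L$ factors of the form $a_i$ or $a_i^{-1}$.
  \end{definition}

\section{Lower Bounds under the Wide-Clause Hypothesis}
  Our main result is that the exponent of the breadth-first search cannot be improved.

  \begin{theorem}\label{thm:main}
    Let $0<\eps<1$. Unless WCH fails, no algorithm decides \textsc{IFO} for $n$-state partially ordered deterministic automata in time $O^*(n^{(1-\eps)n})$, even if all symbols are observable, there is one secret pair, and the alphabet has at most $n^c$ symbols, where $c$ depends only on $\eps$.

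    Moreover, an algorithm with this running time for all polynomial-size alphabets would, for some $\mu>0$, decide satisfiability of polynomial-size branching programs with $N$ variables and length at most $N^{1+\mu}$ in time $O^*(2^{(1-\eps/2)N})$.
  \end{theorem}

  Intuitively, a violating string will spell out an assignment many times, and each copy will be checked against a small part of the formula. The automaton has only about $N/\log N$ states, almost all of which serve to make the copies equal. We describe the construction in the following intermediate model.

  \begin{definition}
    A \emph{token program} consists of a layered graph, a finite set of \emph{places}, each with an integer \emph{level} $\lev(p)$, and an injective partial map $f$ on the places. Every edge carries a binary \emph{output} string and a sequence of \emph{moves} $p\to p'$, where $\lev(p')=\lev(p)+1$. We require that the number of moves on every path is exactly
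    \begin{equation}\label{eq:tight}
      \sum_{p\in\dom f}\bigl(\lev(f(p))-\lev(p)\bigr)\,.
    \end{equation}
    Initially, there is one token on each place of $\dom f$. A move $p\to p'$ is \emph{legal} if $p$ holds a token and $p'$ does not, and it transfers the token to $p'$. A path is \emph{successful} if its moves, executed in order, are all legal and take the token of every $p\in\dom f$ to $f(p)$.
  \end{definition}

  The first lemma turns places into states. The graph of the program costs few additional states, even though all transitions have to respect an order.

  \begin{lemma}\label{lem:sim}
    From a token program $\Pi$ with $s$ places, length $L$, and at most $2^\lambda$ nodes, one can construct in polynomial time a complete partially ordered automaton $\A_\Pi$ with $s+O(\lambda\sqrt L)$ states whose symbols are the edges of $\Pi$, together with one secret pair, a set of non-secret pairs, and a total map $\hat f$ on the states, such that the following are equivalent:
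    \begin{enumerate}
      \item $\Pi$ has a successful path;
      \item $\A_\Pi$ is not IFO;
      \item $\hat f$ is a product of the maps induced by the symbols.
    \end{enumerate}
    With $2L+1$ more states, one can construct an acyclic automaton for which the first two statements are equivalent. In both constructions, deleting edges of $\Pi$ only deletes the corresponding symbols.
  \end{lemma}
  \begin{proof}
    We represent the nodes by sets of states, using the following claim. The proofs of this and of two further technical claims are in the appendix.

    \begin{restatable}{claim}{claimCodes}\label{cl:codes}
      There are $s'=O(\lambda\sqrt L)$ and pairwise distinct sets $U(z)\subseteq\{1,\ldots,s'\}$ of equal size, one for each node $z$ and computable in polynomial time, such that for every edge from $z$ to $z'$ and every $i$, the $i$th smallest element of $U(z)$ is at most the $i$th smallest element of $U(z')$.
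    \end{restatable}

    The states of $\A_\Pi$ are the places, the \emph{control states} $1,\ldots,s'$, and a state $\bot$ fixed by all symbols. An edge $e$ from $z$ to $z'$ acts as follows.
    \begin{itemize}
      \item It maps $U(z)$ onto $U(z')$ preserving the order, and all other control states to $\bot$.
      \item On the places, it acts as the composition of its moves, where $p\to p'$ is read as the map that sends $p$ to $p'$ and fixes all other places. As an exception, if $z$ is the source, the places outside $\dom f$ are mapped to $\bot$.
    \end{itemize}
    Listing the places by level, then the control states, and then $\bot$ shows that $\A_\Pi$ is partially ordered. Let $I=\dom f\cup U(\text{source})$. The map $\hat f$ agrees with $f$ on $\dom f$, maps $U(\text{source})$ onto $U(\text{sink})$ preserving the order, and maps all other states to $\bot$. We put
    \[
      IQ_S=\{(\bot,\bot)\}\qquad\text{and}\qquad IQ_{NS}=\{(p,p')\mid p\in I,\ p'\ne\hat f(p)\}\,.
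    \]
    Since $\A_\Pi$ is complete, a string violates opacity if and only if its map agrees with $\hat f$ on $I$. A successful path induces $\hat f$, so the first statement implies the third, and the third implies the second.

    Now let $w$ be a violating string. Suppose that a prefix of $w$ maps $U(\text{source})$ onto $U(z)$, and that the next symbol is an edge leaving $y$. No state of $I$ is sent to $\bot$, and hence $U(z)\subseteq U(y)$, which gives $y=z$. By induction, $w$ is a path. Since $f$ is injective, two tokens never occupy the same place. Therefore, a move $p\to p'$ raises the sum of the levels of the tokens by one if $p$ is occupied, and leaves it unchanged otherwise. By~\eqref{eq:tight}, $p$ is occupied at every move. Then $p'$ is empty, because tokens do not meet. Thus $w$ is successful.

    For the acyclic version, number the states of $\A_\Pi$ by $1,\ldots,n$ in the above order, and take the states $1,\ldots,n+L$ and $o_0,\ldots,o_L$. An edge $e$ of step $t$ maps $o_{t-1}$ to $o_t$, and $p+t-1$ to $\delta(p,e)+t$ for $1\le p\le n$; it is undefined elsewhere. The secret pair is $(o_0,o_L)$, and the non-secret pairs are $(p,p'+L)$ for $(p,p')\in IQ_{NS}$. A string $w$ connects the secret pair if and only if it consists of one edge of each step, in order. Such a string takes $p$ to $\delta(p,w)+L$. All violating strings of $\A_\Pi$ have this form, so the two automata have the same violating strings.
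  \end{proof}

  The second lemma is the core of the proof.

  \begin{lemma}[Copying]\label{lem:copy}
    Fix a rational $0<\eta\le1/100$. For all sufficiently large $N$ and all integers $1\le K\le N^\eta$, one can construct, in time polynomial in $N$, integers $r$ and $d\le\log N$ with $rd\ge N$, and a token program with the following properties.
    \begin{enumerate}
      \item It has $r$ tokens and at most $(1+10\eta)N/\log N$ places.
      \item Its steps form $K+1$ consecutive \emph{passes} of $r$ steps each. Every edge carries one move, and outputs $d$ bits in the first $K$ passes and nothing in the last pass. Every node other than the source has at most $N$ outgoing edges.
      \item The outputs of its successful paths are exactly the strings $w^K$ with $w\in\{0,1\}^{rd}$.
    \end{enumerate}
  \end{lemma}
  \begin{proof}
    Let $u$ be the power of two with $N^\eta\le u<2N^\eta$, and let $D=2^d$ be the largest power of two with $u^9D\le N$. Then $(1-9\eta)\log N-10\le d\le\log N$. We put
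    \[
      b=u^3,\qquad b'=u^3+u^2,\qquad q=ubD,\qquad g=\Bigl\lceil\frac{N}{dqb}\Bigr\rceil,\qquad r=gqb\,.
    \]
    The places are the triples $(\ell,c,\sigma)$ with a level $1\le\ell\le g+K+1$, a \emph{cell} $c\in\Z_q$, and a \emph{slot} $0\le\sigma<b'$. Since $qb\le N/u^2$ and $K\le u$, their number is at most
    \[
      \Bigl(\frac{N}{dqb}+K+2\Bigr)qb'
      \le\frac Nd\Bigl(1+\frac{(u+2)d}{u^2}\Bigr)\Bigl(1+\frac1u\Bigr)
      \le\frac{1+o(1)}{1-9\eta}\cdot\frac{N}{\log N}\,.
    \]
    As $1/(1-9\eta)<1+10\eta$, this is the required bound. In particular, $r\le N$.

    An \emph{index} is a triple $i=(\gamma,c,a)$ with a \emph{group} $1\le\gamma\le g$, with $c\in\Z_q$, and with $0\le a<b$. For each of the $r$ indices, a token starts on the place $(\gamma,c,a)$, and $f(\gamma,c,a)=(\gamma+K+1,c,a)$. We fix an order of the indices in which higher groups come first.

    To spread the tokens evenly over the cells, we use masks $\rho_i\in\{0,1\}^d$. Fix an even $\tau\ge4/\eta$. A \emph{seed} is a polynomial of degree less than $\tau$ over the field with $2^{\lceil\log N\rceil}$ elements. We identify the indices with distinct elements of the field, and let $\rho_i$ be the first $d$ bits of the value of the seed at $i$. There are at most $(2N)^\tau$ seeds, and the masks of a uniformly random seed are uniform and $\tau$-wise independent.

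    The program chooses a seed in its first step, and it maintains an integer $E$, initially zero. Each pass $j=1,\ldots,K+1$ has one step for every index $i=(\gamma,c,a)$, in the fixed order. In this step, the program chooses $x\in\{0,1\}^d$ and a slot $\sigma$, and determines the \emph{speed}
    \[
      v=aD+(x\oplus\rho_i)\in\{0,\ldots,bD-1\}\,.
    \]
    \begin{itemize}
      \item If $j\le K$, it chooses another slot $\sigma'$, outputs $x$, adds $v^2$ to $E$, and makes the move
      \[
        (\gamma+j-1,\ c+(j-1)v,\ \sigma)\to(\gamma+j,\ c+jv,\ \sigma')\,.
      \]
      \item If $j=K+1$, it subtracts $Kv^2$ from $E$, and makes the move
      \[
        (\gamma+K,\ c+Kv,\ \sigma)\to(\gamma+K+1,\ c,\ a)\,.
      \]
    \end{itemize}
    The very last step is allowed only if it results in $E=0$. Formally, a node other than the source and the sink consists of the number of steps made, the seed, and the value of $E$, and the edges are the possible choices. Since $|E|\le 2Kr(bD)^2$, the graph has polynomial size. Once the seed is fixed, a step has at most $D(b')^2\le N$ choices. Every path has $(K+1)r$ moves, as~\eqref{eq:tight} requires. It remains to prove the third property.

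    Consider a successful path. A move names a place rather than a token, so we may not assume that the step of index $i$ moves the same token in every pass. The next two claims show that it does.

    \begin{claim}\label{cl:once}
      In every pass, every token is moved exactly once, by a step whose index belongs to the group of the token.
    \end{claim}
    \begin{claimproof}
      We show by induction that when the steps of group $\gamma$ begin in pass $j$, the tokens of each group $\gamma'\le\gamma$ are on level $\gamma'+j-1$, and those of each group $\gamma'>\gamma$ are on level $\gamma'+j$. This holds at the start. Whenever it holds, level $\gamma+j-1$ contains exactly the $qb$ tokens of group $\gamma$. The next $qb$ moves are legal, and they all go from this level to the next one. Hence they move each of these tokens once, which restores the invariant.
    \end{claimproof}

    For a token $\theta$, let $v_j(\theta)$ be the speed of the step that moves $\theta$ in pass $j$.

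    \begin{claim}\label{cl:speed}
      For every token $\theta$, we have $v_1(\theta)=v_2(\theta)=\cdots=v_{K+1}(\theta)$.
    \end{claim}
    \begin{claimproof}
      The cell of $\theta$ changes by $v_j(\theta)$ in pass $j\le K$, and by $-Kv_{K+1}(\theta)$ in the last pass. The token ends in the cell where it started, and so
      \begin{equation}\label{eq:mean}
        \sum_{j=1}^K v_j(\theta)=Kv_{K+1}(\theta)
      \end{equation}
      modulo $q$. Both sides are non-negative and less than $KbD\le q$, so~\eqref{eq:mean} holds over the integers. By Claim~\ref{cl:once}, we may add up the contributions to $E$ token by token. Using~\eqref{eq:mean}, we get
      \[
        0=E=\sum_\theta\Bigl(\sum_{j=1}^K v_j(\theta)^2-Kv_{K+1}(\theta)^2\Bigr)
        =\sum_\theta\sum_{j=1}^K\bigl(v_j(\theta)-v_{K+1}(\theta)\bigr)^2\,.
      \]
      Hence every term on the right is zero.
    \end{claimproof}

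    Let $\theta$ be a token of group $\gamma$ with initial cell $c$ and constant speed $v$, and let $i=(\gamma,c',a')$ be the index of the step that moves it in pass $j\le K$. The token is in cell $c+(j-1)v$, and the step takes a token from cell $c'+(j-1)v$. Hence $c'=c$. Moreover, $a'=\lfloor v/D\rfloor$. Thus $i$ does not depend on $j$, and neither does the output $x=(v\bmod D)\oplus\rho_i$ of the step. By Claim~\ref{cl:once}, every index arises in this way from some token. Therefore, the first $K$ passes have the same output.

    Conversely, let $w\in\{0,1\}^{rd}$. Split $w$ into blocks $x_i$ of $d$ bits, one for each index $i=(\gamma,c,a)$, and let $v_i=aD+(x_i\oplus\rho_i)$.

    \begin{restatable}{claim}{claimLoad}\label{cl:load}
      There is a seed such that, for every group $\gamma$, every $1\le j\le K$, and every cell $y$, at most $b'$ indices $i=(\gamma,c,a)$ satisfy $c+jv_i=y$ in $\Z_q$.
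    \end{restatable}

    We choose this seed. In every step of index $i$, we choose $x=x_i$ and the slot $\sigma$ currently occupied by the token that started on the place $i$. Level $\gamma+j$ is empty when group $\gamma$ begins to enter it, and so Claim~\ref{cl:load} guarantees a free slot $\sigma'$ in each of the first $K$ passes. The last pass puts every token on its final place, and each token contributes $Kv_i^2-Kv_i^2=0$ to $E$. We obtain a successful path with output $w^K$.
  \end{proof}

  The following example shows the roles of the counter $E$ and of the spare slots.

  \begin{example}
    Take one group, $K=2$, $b=1$, $D=4$, $q=8$, and all masks zero. There is one token in each of eight cells, and the outputs are the speeds. Suppose that all steps of the first pass have speed $0$, all steps of the second pass have speed $2$, and all steps of the last pass have speed $1$. Every token stays in its cell, then advances by two cells, and then returns. With suitable slots, all moves are legal and all tokens reach their final places, although the two outputs differ. Indeed, the step of cell $c$ moves the token of cell $c$ in the first pass and the token of cell $c+2$ in the second. The program rejects this attempt, because $E=8\,(0+4-2)\ne0$.

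    To output $(1,0,\ldots,0)$ twice, only the token of cell $0$ has to change its cell. After the first pass, it shares cell $1$ with another token, and hence a spare slot is needed.
  \end{example}

  \begin{proof}[Proof of Theorem~\ref{thm:main}]
    Fix a rational $0<\eta\le\min\{1/100,\eps/22\}$, and let $\mu=\eta/2$. Let $B$ be a polynomial-size branching program with $N$ variables and length $m\le N^{1+\mu}$, where $N$ is large. Put $K=\lfloor N^\eta\rfloor$ and $W=\lceil m/K\rceil=O(N^{1-\mu})$. By appending steps with tautological clauses, we may assume that $m=KW$.

    We extend the program of Lemma~\ref{lem:copy}, reading the first $N$ bits of the output of each pass as an assignment. We add a \emph{buffer}, consisting of places $h_k$ of level $2k$ and places $y_k^0,y_k^1$ of level $2k+1$, for $1\le k\le W+K$. There are $W$ new tokens, given by $f(h_i)=h_{i+K}$ for $1\le i\le W$. The last pass is unchanged, and pass $j\le K$ is extended by two kinds of steps.
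    \begin{itemize}
      \item After each original step, the program may make \emph{store} steps. A store step chooses $i\le W$ and a bit $\beta$ such that the $d$ bits output last make some literal of $C_{(j-1)W+i}^\beta$ true, and it makes the move $h_{i+j-1}\to y_{i+j-1}^\beta$. There must be exactly $W$ store steps in the pass.
      \item At the end of the pass, the program makes a \emph{load} step for each $i=1,\ldots,W$. It follows an edge of step $(j-1)W+i$ from its current node in $B$, initially the source, and it makes the move $y_{i+j-1}^\beta\to h_{i+j}$, where $\beta$ is the bit on that edge.
    \end{itemize}
    A node of the resulting program $\Pi$ records the number of steps made, the node of the copying program, its last output, the number of store steps made, and the node of $B$. Hence $\Pi$ has polynomial size and can be constructed in polynomial time. Its length is $L=(K+1)r+2KW=O(N^{1+\eta})$, every edge carries one move, and~\eqref{eq:tight} equals $L$.

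    We show that $\Pi$ has a successful path if and only if $B$ is satisfiable. Take a successful path. The buffer is disjoint from the other places, so Lemma~\ref{lem:copy} shows that the first $K$ passes all output the same assignment $w$. By induction on $j$, the tokens of the buffer occupy $h_j,\ldots,h_{W+j-1}$ at the beginning of pass $j$. The $W$ legal store steps vacate each of these places exactly once. The load step for $i$ is legal only if it uses the same bit $\beta$ as the store step for $i$, and the load steps restore the invariant. Consequently, $w$ satisfies all clauses on the path followed in $B$.

    Conversely, take a satisfying assignment, pad it to a string $w$ of length $rd$, and take a path of $B$ whose clauses it satisfies. We follow a successful path of the copying program with output $w^K$. For each clause on the path of $B$, we make its store step, in the appropriate pass, just after a variable satisfying it is output. The load steps follow the path of $B$. They are legal, since the store steps have vacated all places $h_k$. This gives a successful path of $\Pi$.

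    By Lemma~\ref{lem:sim}, the automaton $\A_\Pi$ is not IFO if and only if $B$ is satisfiable. The number of its states is
    \begin{equation}\label{eq:states}
      n\le(1+10\eta)\frac N{\log N}+3(W+K)+O\bigl(\sqrt L\log N\bigr)\le(1+11\eta)\frac N{\log N}\,.
    \end{equation}
    Since $n\ge r\ge N/\log N$, its alphabet has size polynomial in $n$. Since $n\le N$, we have
    \[
      n^{(1-\eps)n}\le2^{(1-\eps)(1+11\eta)N}\le2^{(1-\eps/2)N}\,.
    \]
    This proves the statement on branching programs. CNF formulas with at most $N^{1+\mu}$ clauses are branching programs of size $O(N^3)$, and the first statement follows.
  \end{proof}

  Even the self-loops can be removed if the alphabet is allowed to grow.

  \begin{corollary}
    Unless WCH fails, no algorithm decides \textsc{IFO} for $n$-state acyclic deterministic automata over arbitrary alphabets in time $O^*(n^{(1-\eps)n})$, for any $\eps>0$.
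  \end{corollary}
  \begin{proof}
    In the program $\Pi$ above, merge every $\lceil N^{2\eta}\rceil$ consecutive steps into one step, whose edges are the corresponding segments of paths. The new program has length $O(N^{1-\eta})$, no new nodes, and $2^{O(N^{2\eta}\log N)}=2^{o(N)}$ edges. The acyclic automaton of Lemma~\ref{lem:sim} thus still has at most $(1+11\eta)N/\log N$ states, and its alphabet contributes a factor of $2^{o(N)}$ to the running time.
  \end{proof}

\section{Lower Bounds from Clique Problems}
  We now give lower bounds that do not depend on any hypothesis about satisfiability. A $k$-clique of an $h$-uniform hypergraph is a set of $k$ vertices all of whose $h$-element subsets are hyperedges.

  \begin{theorem}\label{thm:clique}
    Let $\eps>0$ be rational and $k\ge h\ge2$, and let $M$ exceed a computable function of $\eps$ and $k$. From an $h$-uniform hypergraph $G$ on $M$ vertices, one can construct in time $M^{O(h)}$ an acyclic deterministic automaton, with secret and non-secret pairs, that is not IFO if and only if $G$ has a $k$-clique. The automaton has at most $M^{2h}$ symbols and $n$ states, where
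    \[
      M^{k/2}\le n^n\le M^{(1+\eps)k}\,.
    \]
  \end{theorem}
  \begin{proof}
    Let $\eta=\min\{1/100,\eps/11\}$, $N=\lceil\log M\rceil$, and $K=\binom{k-1}{h-1}$. For large $M$, we have $K\le N^\eta$. Take $k$ copies $\Pi_1,\ldots,\Pi_k$ of the program of Lemma~\ref{lem:copy} with disjoint sets of places, and name the vertices of $G$ by distinct strings of length $rd$.

    We combine the copies into a program $\Pi$ of length $L=\binom kh+k$, whose nodes are the $k$-tuples of nodes from the appropriate layers of the copies. It first has one step for each $h$-element set $J\subseteq\{1,\ldots,k\}$. An edge of this step consists of a way to execute the entire next pass in every $\Pi_i$ with $i\in J$, such that the $h$ outputs name the vertices of a hyperedge of $G$. The edge carries all moves of these passes. Each of the remaining $k$ steps executes the last pass of one copy. Every $i$ belongs to exactly $K$ sets $J$, and so a path of $\Pi$ consists of one path of each copy. In particular, the number of its moves is~\eqref{eq:tight}.

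    By Lemma~\ref{lem:copy}, a successful path of $\Pi_i$ outputs the same string in its first $K$ passes, and every string is possible. Hence $\Pi$ has a successful path if and only if there are vertices $w_1,\ldots,w_k$ such that $\{w_i\mid i\in J\}$ is a hyperedge for every $J$. Such vertices are distinct, because $h\ge2$, and they form a $k$-clique. We take the acyclic automaton of Lemma~\ref{lem:sim} for $\Pi$.

    For fixed $\eps$ and $k$, the program $\Pi$ has $N^{O(1)}$ nodes. From a given node, a pass of one copy can be executed in at most $N^{O(1)}N^r\le N^{O(1)}2^{1.1N}$ ways. For large $M$, there are thus at most $M^{2h}$ edges, and they can be listed in time $M^{O(h)}$ with an absolute constant in the exponent. Finally,
    \[
      \frac{kN}{\log N}\le kr\le n\le(1+10\eta)\frac{kN}{\log N}+O(\log N)\,,
    \]
    and so $\log n=(1-o(1))\log N$. This gives both bounds on $n^n$.
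  \end{proof}

  Thus an $O^*(n^{\alpha n})$-time algorithm with $\alpha<1$ would give a constant $\alpha'<1$ such that, for every $h$ and all sufficiently large $k$, cliques of size $k$ in $h$-uniform hypergraphs can be detected in time $O(M^{\alpha'k})$. This is a much larger saving than the one excluded by the hyperclique hypothesis of Lincoln et al.~\cite{LincolnWW18}. Ordinary graphs give the following two consequences.

  \begin{corollary}\label{cor:w1}
    Unless $\FPT=\Wone$, no algorithm decides \textsc{IFO} for $n$-state acyclic deterministic automata over arbitrary alphabets in time $O^*(n^{o(n)})$. In particular, there is then no $O^*(2^{O(n)})$-time algorithm for \textsc{IFO}.
  \end{corollary}
  \begin{proof}
    Apply Theorem~\ref{thm:clique} with $h=2$ and $\eps=1$. An $O^*(n^{n/\phi(n)})$-time algorithm then detects $k$-cliques in time $M^{2k/\phi(n)+O(1)}$. Since $n^n\ge M^{k/2}$, we have $\phi(n)\ge2k$ as soon as $M$ exceeds a computable function of $k$. Smaller graphs are searched exhaustively.
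  \end{proof}

  For an instance of \textsc{IFO} with an automaton $\A$ over $\Sigma$, consider the Boolean function $\mathrm{Leak}_\A$ that receives the characteristic vector of a set $\Sigma'\subseteq\Sigma$ and tells whether some string over $\Sigma'$ violates opacity. This function is monotone. If $\A$ is acyclic, the breadth-first search computes it by a monotone circuit of size $O(n(n+1)^n|\Sigma|)$: for every $t<n$ and every partial map, one gate tells whether the map is a product of $t$ symbols of $\Sigma'$. Among monotone circuits, the exponent of this search is optimal without any hypothesis.

  \begin{corollary}\label{cor:monotone}
    For every $\eps>0$ and infinitely many $n$, there is an instance of \textsc{IFO} with an $n$-state acyclic deterministic automaton $\A$ over at most $n^{\eps n}$ symbols such that every monotone circuit for $\mathrm{Leak}_\A$ has size at least $n^{(1-\eps)n}$.
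  \end{corollary}
  \begin{proof}
    We may assume that $\eps<1$ is rational. Fix $k\ge8/\eps$, and let $\A$ be the automaton of Theorem~\ref{thm:clique} for the complete graph on $M$ vertices. It has at most $M^4\le n^{\eps n}$ symbols. The automaton for any other graph $G$ on these vertices is obtained from $\A$ by deleting the symbols whose two outputs are not adjacent in $G$. Substituting edge variables and the constant $1$ for the inputs therefore turns a monotone circuit for $\mathrm{Leak}_\A$ into one that detects $k$-cliques. Alon and Boppana~\cite{AlonB87} proved that, for fixed $k\ge3$, such a circuit has size $\Omega(M^k/(\log M)^k)$. For large $M$, this is at least $M^{(1-\eps^2)k}\ge n^{(1-\eps)n}$.
  \end{proof}

\section{Discussion and Conclusions}
  Under WCH, the time needed to verify IFO of fully observed deterministic automata is $n^{n\pm o(n)}$, and it stays so if all cycles are self-loops. The argument uses little that is specific to opacity. By the third statement of Lemma~\ref{lem:sim}, the automata $\A_\Pi$ for the programs in the proofs of Theorems~\ref{thm:main} and~\ref{thm:clique} are also hard instances of Kozen's problem.

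  \begin{corollary}\label{cor:member}
    Unless WCH fails, no algorithm decides \textsc{Membership} on $n$ points in time $O^*(n^{(1-\eps)n})$, for any $\eps>0$, even for polynomially many generators $a_i$ on $\{1,\ldots,n\}$ that satisfy $p\le a_i(p)$ for all $p$. Unless $\FPT=\Wone$, no algorithm decides it for arbitrarily many generators in time $O^*(n^{o(n)})$.\qed
  \end{corollary}

  Permutations cannot send a state to $\bot$, and indeed membership is easy for them. However, the counting condition~\eqref{eq:tight} enforces legality also when the moves are read as transpositions, and a bound on the length of the product can take over the role of the control states.

  \begin{restatable}{claim}{claimGroup}\label{cl:group}
    From a token program with $s$ places and $\nu$ nodes, one can construct in polynomial time an instance of \textsc{Shortest Product} on $s+O(\log^4(\nu+s))$ points that is positive if and only if the program has a successful path.
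  \end{restatable}

  If we use this claim in place of Lemma~\ref{lem:sim}, the final bound in~\eqref{eq:states} and the bounds on $n^n$ in Theorem~\ref{thm:clique} still hold. This gives the following result.

  \begin{corollary}\label{cor:group}
    Unless WCH fails, no algorithm decides \textsc{Shortest Product} on $n$ points in time $O^*(n^{(1-\eps)n})$, for any $\eps>0$, even if the number of generators and the length bound are polynomial in $n$. Unless $\FPT=\Wone$, no algorithm decides it for arbitrarily many generators in time $O^*(n^{o(n)})$.\qed
  \end{corollary}

  We leave three questions unanswered. First, our alphabets grow with the number of states. With a fixed number of generators, an instance of \textsc{Membership} has only $O(n\log n)$ bits, and so a reduction as efficient as ours would have to compress the formula. Kulikov and Mihajlin~\cite{KulikovM24} showed that reductions to such short instances can refute the hypothesis they start from, so a different kind of assumption may be needed. Second, the number of places in Lemma~\ref{lem:copy} is nearly optimal only when the number of copies is a small power of $N$. This is why WCH limits the number of clauses, and we do not know whether Theorem~\ref{thm:main} follows from the hypothesis of Cygan et al.~\cite{CyganEtAl16} alone. Third, our lower bounds apply to nondeterministic automata as well, but they do not match the upper bound $O^*(2^{n^2})$ of~\cite{BalunMO23} for that case.

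\begin{thebibliography}{99}

\bibitem{AbboudBHS22}
A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay.
SETH-based lower bounds for Subset Sum and Bicriteria Path.
\emph{ACM Trans. Algorithms}, 18(1), 2022.

\bibitem{AbboudLW14}
A.~Abboud, K.~Lewi, and R.~Williams.
Losing weight by gaining edges.
In \emph{ESA}, 2014.

\bibitem{Alon02}
N.~Alon.
Testing subgraphs in large graphs.
\emph{Random Structures \& Algorithms}, 21:359--370, 2002.

\bibitem{AlonB87}
N.~Alon and R.~B. Boppana.
The monotone circuit complexity of Boolean functions.
\emph{Combinatorica}, 7(1):1--22, 1987.

\bibitem{BalunMO23}
J.~Balun, T.~Masopust, and P.~Osi\v{c}ka.
Speed me up if you can: Conditional lower bounds on opacity verification.
In \emph{MFCS}, LIPIcs 272, article 16, 2023. arXiv:2304.09920.

\bibitem{BeaudryMT92}
M.~Beaudry, P.~McKenzie, and D.~Th\'erien.
The membership problem in aperiodic transformation monoids.
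\emph{J. ACM}, 39(3):599--616, 1992.

\bibitem{Behrend46}
F.~A. Behrend.
On sets of integers which contain no three terms in arithmetical progression.
\emph{Proc. Natl. Acad. Sci. USA}, 32:331--332, 1946.

\bibitem{BellareR94}
M.~Bellare and J.~Rompel.
Randomness-efficient oblivious sampling.
In \emph{FOCS}, 1994.

\bibitem{BercovM65}
R.~Bercov and L.~Moser.
On Abelian permutation groups.
\emph{Canad. Math. Bull.}, 8:627--630, 1965.

\bibitem{BryansKMR08}
J.~W. Bryans, M.~Koutny, L.~Mazar\'e, and P.~Y.~A. Ryan.
Opacity generalised to transition systems.
\emph{Int. J. Inf. Secur.}, 7(6):421--435, 2008.

\bibitem{CyganEtAl16}
M.~Cygan, H.~Dell, D.~Lokshtanov, D.~Marx, J.~Nederlof, Y.~Okamoto, R.~Paturi, S.~Saurabh, and M.~Wahlstr\"om.
On problems as hard as CNF-SAT.
\emph{ACM Trans. Algorithms}, 12(3), 2016.

\bibitem{DowneyF95}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
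\emph{Theoret. Comput. Sci.}, 141:109--131, 1995.

\bibitem{EvenG81}
S.~Even and O.~Goldreich.
The minimum-length generator sequence problem is NP-hard.
\emph{J. Algorithms}, 2(3):311--313, 1981.

\bibitem{FurstHL80}
M.~Furst, J.~Hopcroft, and E.~Luks.
Polynomial-time algorithms for permutation groups.
In \emph{FOCS}, 1980.

\bibitem{ImpagliazzoP01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{J. Comput. Syst. Sci.}, 62(2):367--375, 2001.

\bibitem{ImpagliazzoPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. Syst. Sci.}, 63(4):512--530, 2001.

\bibitem{JacobLF16}
R.~Jacob, J.-J. Lesage, and J.-M. Faure.
Overview of discrete event systems opacity: Models, validation, and quantification.
\emph{Annual Reviews in Control}, 41:135--146, 2016.

\bibitem{Jerrum85}
M.~R. Jerrum.
The complexity of finding minimum-length generator sequences.
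\emph{Theoret. Comput. Sci.}, 36:265--289, 1985.

\bibitem{Kozen77}
D.~Kozen.
Lower bounds for natural proof systems.
In \emph{FOCS}, pages 254--266, 1977.

\bibitem{KulikovM24}
A.~S. Kulikov and I.~Mihajlin.
If edge coloring is hard under SETH, then SETH is false.
In \emph{SOSA}, 2024.

\bibitem{LincolnWW18}
A.~Lincoln, V.~Vassilevska Williams, and R.~Williams.
Tight hardness for shortest cycles and paths in sparse graphs.
In \emph{SODA}, 2018.

\bibitem{MasopustO24}
T.~Masopust and P.~Osi\v{c}ka.
On algorithms verifying initial-and-final-state opacity: Complexity, special cases, and comparison.
arXiv:2402.17000, 2024.

\bibitem{MIT26}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch.
ETH is dead, long live SH.
arXiv:2611.02650, 2026.

\bibitem{Panteleev15}
P.~Panteleev.
Preset distinguishing sequences and diameter of transformation semigroups.
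In \emph{LATA}, 2015.

\bibitem{Phase26}
\emph{A phase transition from subexponential to near-exhaustive time in SAT}.
Preprint, arXiv:2612.38461, 2026.

\bibitem{RuzsaS78}
I.~Z. Ruzsa and E.~Szemer\'edi.
Triple systems with no six points carrying three triangles.
In \emph{Combinatorics (Keszthely, 1976)}, pages 939--945. North-Holland, 1978.

\bibitem{WuLafortune2013}
Y.-C. Wu and S.~Lafortune.
Comparative analysis of related notions of opacity in centralized and coordinated architectures.
\emph{Discrete Event Dyn. Syst.}, 23(3):307--339, 2013.

\end{thebibliography}

\appendix

\section{Proofs of Claims}

  \claimCodes*
  \begin{claimproof}
    Give the nodes distinct names from $\{0,1\}^\lambda$. Let $\kappa=\lceil\sqrt L\rceil$ and $\ell=\kappa(\lambda+1)$. For a node $z$ with name $y$ in layer $t=a\kappa+j$, where $0\le j<\kappa$, we define
    \[
      \beta_1\cdots\beta_\ell=1^{j(\lambda+1)}\,y\,0\cdots0
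      \qquad\text{and}\qquad
      U(z)=\{2i+a+\beta_i\mid1\le i\le\ell\}\,.
    \]
    The numbers $2i+a+\beta_i$ increase strictly with $i$, and they are at most $s'=2\ell+\kappa+1$. Their sum is $\ell(\ell+1)+t(\lambda+1)$ plus the number of ones in $y$, which is at most $\lambda$. Hence $U(z)$ determines $t$, and then also $y$.

    Consider an edge from $z$ to $z'$. If $j<\kappa-1$, then $a$ is unchanged, and the string of $z'$ begins with $(j+1)(\lambda+1)$ ones, which cover all ones in the string of $z$. If $j=\kappa-1$, then $a$ increases by one. In both cases, no number $2i+a+\beta_i$ decreases.
  \end{claimproof}

  \claimLoad*
  \begin{claimproof}
    We use an inequality of Bellare and Rompel~\cite{BellareR94}: if $\tau\ge4$ is even, $Z$ is a sum of $\tau$-wise independent random variables with values in $[0,1]$, and $A>0$, then
    \[
      \Pr\bigl[\,|Z-\mathbb EZ|\ge A\,\bigr]\le8\Bigl(\frac{\tau\,\mathbb EZ+\tau^2}{A^2}\Bigr)^{\tau/2}.
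    \]
    Choose the seed uniformly at random, fix $\gamma$, $j$, and $y$, and let $Z$ be the number of indices $i=(\gamma,c,a)$ with $c+jv_i=y$. The speeds $v_i$ are $\tau$-wise independent, and $v_i$ is uniform on $\{aD,\ldots,aD+D-1\}$. For each $a$ and each of these $D$ speeds, exactly one cell $c$ satisfies the equation. Hence $\mathbb EZ=b=u^3$. With $A=u^2$, we obtain, for large $N$,
    \[
      \Pr[Z>b']\le8(2\tau/u)^{\tau/2}=O(N^{-2})\,,
    \]
    because $u\ge N^\eta$ and $\tau\ge4/\eta$. There are $gKq\le r\le N$ triples $(\gamma,j,y)$. By the union bound, some seed is good for all of them.
  \end{claimproof}

  \claimGroup*
  \begin{claimproof}
    Read every move $p\to p'$ as the transposition of $p$ and $p'$, and extend $f$ arbitrarily to a permutation $\bar f$ of the places. Append $s$ steps to the graph, with one new node each. Every new step has an edge acting as the identity, and an edge for each transposition of two places outside the image of $f$.

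    Some path of the extended graph has product $\bar f$ if and only if the program has a successful path. Indeed, the product of a successful path agrees with $\bar f$ on $\dom f$, and the new steps can arrange the remaining places arbitrarily. Conversely, the new steps fix the image of $f$ pointwise. Hence, on a path with product $\bar f$, all tokens are on their final places when the new steps begin. A transposition raises the sum of the levels of the tokens by at most one, and by exactly one only if the move is legal. By~\eqref{eq:tight}, all moves are legal.

    It remains to force a short product of edges to be a path. Let the extended graph have length $L'$, and number its $\nu'=\nu+s$ nodes by $0,\ldots,\nu'-1$, so that the source is $0$ and the sink is $\nu'-1$. Note that $L'<\nu'$. Take the primes in increasing order until their product $R$ exceeds $2(\nu')^5$. By Chebyshev's bound, each of these primes is $O(\log\nu')$. For each such prime $\pi$, we add the points of $\Z_\pi^3$, that is, $O(\log^4\nu')$ points in total. The generator of an edge from $y$ to $y'$ acts on the places as above, and on every $\Z_\pi^3$ by the permutation
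    \begin{equation}\label{eq:perm}
      (t,z,e)\mapsto\bigl(t+1,\ z+y'-y,\ e+(z-y)^2\bigr)\,.
    \end{equation}
    The target acts on the places as $\bar f$, and on every $\Z_\pi^3$ as
    \[
      (t,z,e)\mapsto\bigl(t+L',\ z+\nu'-1,\ e+L'z^2\bigr)\,.
    \]
    The length bound is $L'$.

    If we start in $(t,z,e)$ and follow a path, then the second coordinate is $z+y$ when we reach the node $y$. Every edge thus adds $z^2$ to the third coordinate, and the path acts on the new points as the target does.

    Conversely, consider a product of at most $L'$ generators and inverses that equals the target. By the first coordinates, the number of generators minus the number of inverses is $L'$ modulo $R$. Since $R>2L'$, the product has exactly $L'$ factors and no inverses. Apply the corresponding maps~\eqref{eq:perm} to $(0,0,0)$ over the integers. At every factor, $|z-y|\le L'\nu'$, so the final value of the third coordinate lies between $0$ and $(\nu')^5$. It is divisible by $R$, and hence it is zero. Therefore, every edge is applied when the second coordinate equals its initial node, and it changes this coordinate to its terminal node. The factors thus form a path, and its product on the places is $\bar f$.
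  \end{claimproof}

\end{document}
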